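# Vertex Complexity of Data-driven Polytopic Output Synchronization from Noisy Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polytopic designs for output synchronization enclose the follower models that explain noisy data in a matrix polytope, and then stabilize that polytope. We determine how much noise tolerance must be lost if the polytope has at most $\nu$ vertices. Consider a follower with $n$ states, at most $n$ inputs, $\rho$ samples of full rank, and a symmetric noise polytope. For large $n$, $\rho\ge n^2$ and $\nu\ge n^3$, the worst-case loss factor of the best polytope for quadratic stabilization is
$$\Theta\Big(\max\Big\{1,\sqrt{n\min\{n,\ln\rho\}/\ln\nu}\Big\}\Big).$$
Allowing arbitrary linear time-invariant controllers, of any order, improves this by at most $O(\sqrt{\ln n})$. When $\rho\ge e^n$, a bounded loss under either notion of stabilization requires $\exp(\Omega(n^2))$ vertices, and this many suffice. The lower bounds come from an inequality valid for every plant and every experiment whose realized noise stays away from the boundary of the noise polytope. In an example with $2n$ samples and $2n$ noise vertices, a single ellipsoid certifies stabilization, whereas every quadratically stabilizable enclosing polytope has at least $e^{n/8}$ vertices.

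## I. Introduction

Output synchronization of heterogeneous multi-agent systems (MASs) is classically achieved by combining a model of the leader with a stabilizing controller for each follower [2]. When the followers are unknown, both parts can be designed from recorded trajectories [3]. Noisy trajectories determine only a set of models, and the controller must stabilize all of them.

This set is usually replaced by a simpler enclosure. Energy bounds give matrix ellipsoids, for which lossless linear matrix inequalities (LMIs) are available [5]–[7]. Polyhedral bounds lead to zonotopes and polytopes [8], [9]. Recent work tightens both kinds of enclosure [10], [11].

Li, Liu, Sun, Wang, Xie, and Chen [1] brought polytopes to output synchronization. From $\rho$ samples and a noise polytope with $\gamma$ vertices, they build a matrix polytope with $\gamma\rho$ vertices. They impose their design conditions at those vertices, and argue that the representation is both compact and less conservative than an ellipsoidal one. Later work [4] obtains zero tracking error with an internal model and online error feedback. It still requires stabilization of a whole model set, and suggests polytopic bounds as one way to shrink that set.

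This raises the question of how good a polytope with few vertices can be. Known limits of data-driven stabilization concern the information in the data [12]–[14], or the cost of testing a given polytope [15]. Convex geometry bounds the number of vertices needed to approximate a convex body [16], [17]. However, a useful polytope need not approximate the model set. It only has to be stabilizable, and stable matrices can have arbitrarily large norms. To our knowledge, the trade-off between vertex count and noise tolerance has not been determined before.

We make three contributions.

- **c1)** We bound the noise-to-signal ratio that any enclosing polytope with $\nu$ vertices can tolerate. The bound holds for every plant with $n\ge7$ states and every experiment with slack in the noise bound. It covers all linear time-invariant (LTI) protocols (Theorem 1).
- **c2)** For large $n$, at most $n$ inputs, full-rank data and symmetric noise, we prove a matching existence result. For $\rho\ge n^2$ and $\nu\ge n^3$, this determines the worst-case loss up to a constant for quadratic stabilization, and up to $O(\sqrt{\ln n})$ for LTI stabilization (Theorems 2 and 3).
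- **c3)** We show that the noise polytope of [1] must be dilated by $\rho$ to contain all admissible noise. On an explicit example, no $\nu$-vertex polytope improves the resulting tolerance for quadratic stabilization by more than $2\sqrt{2\ln\nu}$ (Remark 1 and Section IV).

*Notation.* The Euclidean and spectral norms are $\|\cdot\|$, and $\mathbb B$ is the Euclidean unit ball. Matrices carry the Frobenius inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|_F$. The spectral radius is $r(\cdot)$. We write $\operatorname{aconv}\{V_k\}=\operatorname{conv}\{\pm V_k\}$. For $V\in\mathbb R^{n\times n}$, its traceless part is $V^\circ=V-(\operatorname{tr}V/n)I$. The vector $\xi$ and the $n\times n$ matrix $\Xi$ have independent uniform $\pm1$ entries. The symbols $c_1,c_2,c_3,n_*$ denote positive absolute constants.

## II. Preliminaries and Problem Formulation

### A. Output Synchronization and Stabilization

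The followers and the leader obey
$$x_i(t+1)=\bar A_ix_i(t)+\bar B_iu_i(t),\qquad y_i(t)=\bar C_ix_i(t),$$
$$x_0(t+1)=Sx_0(t),\qquad y_0(t)=Hx_0(t).$$
The protocol of [1] is $u_i=K_i(x_i-\Pi_i\eta_i)+\Gamma_i\eta_i$, where $\eta_i$ is a distributed estimate of $x_0$. Its bound on $y_i-y_0$ requires $A_i+B_iK_i$ to be stable for every model in a polytope. We study this requirement for one follower, with $n$ states and $p$ inputs, and drop the index $i$.

Write $Z=[B\ \ A]$. For a gain $K$, put $J=\begin{bmatrix}K\\ I\end{bmatrix}$, so that $ZJ=A+BK$.

**Definition 1.** A set $\mathcal M$ of models is *quadratically stabilizable* if there are $K$ and $P\succ0$ with $(ZJ)^\top P(ZJ)\prec P$ for all $Z\in\mathcal M$. It is *LTI stabilizable* if there is one controller $(K,A_c,B_c,C_c)$, of any finite order, such that
$$\mathcal A(Z)=\begin{bmatrix}A+BK&BC_c\\ B_c&A_c\end{bmatrix}\tag{1}$$
is Schur stable for every fixed $Z\in\mathcal M$.

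The first property implies the second. The second is necessary for any LTI protocol, even a centralized one with output feedback, to make the network internally stable for all $Z\in\mathcal M$. Indeed, set $x_0=0$, fix $\bar C$ and the other followers, and absorb them into the controller. The resulting closed loop has the form (1).

### B. Noisy Data and Polytopic Representations

An offline experiment produces
$$x(T+1)=\bar Zz(T)+w(T),\qquad z(T)=\begin{bmatrix}u(T)\\x(T)\end{bmatrix},\qquad 0\le T<\rho .$$
Here $\bar Z=[\bar B\ \ \bar A]$, and $w(T)$ lies in a known polytope $\mathcal P_w$ with $\gamma$ vertices. Let $\Phi$, $X_+$ and $W$ have columns $z(T)$, $x(T+1)$ and $w(T)$, respectively. For $s\ge1$, define
$$\Sigma(s)=\{Z:\ x(T+1)-Zz(T)\in s\mathcal P_w\text{ for all }T\}.$$
Thus $\Sigma=\Sigma(1)$ is the exact set of models consistent with the data.

**Assumption 1.** We have $p\le n$, $\mathcal P_w=-\mathcal P_w$, and $\Phi$ has full row rank.

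**Definition 2.** A *$\nu$-vertex representation* is a set $\mathcal M=\operatorname{conv}\{Z_1,\dots,Z_\nu\}\supseteq\Sigma$.

The points $Z_k$ may depend on the data and on the controller in any way.

**Remark 1 (The representation in [1]).** The polytope $\mathcal M_W$ in [1, (10)–(11)] is the convex hull of the $\gamma\rho$ matrices having a vertex of $\mathcal P_w$ in one column and zeros elsewhere. For symmetric $\mathcal P_w\ne\{0\}$, it contains $W$ exactly when the $\mathcal P_w$-gauges of the columns have *sum* at most one. The noise assumption bounds only their *maximum*. Hence the least dilation containing every admissible $W$ is $\rho\mathcal M_W$.

With this correction, $(X_+-\rho\mathcal M_W)\Phi^\dagger$ is a $\gamma\rho$-vertex representation, and so is the set obtained from any other right inverse of $\Phi$. This includes the closed loops $(X_+-W)M$ with $\Phi M=J$ used in [1, Theorem 1]: take the right inverse $\Phi^\dagger+(M-\Phi^\dagger J)J^\dagger$.

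### C. Problem Statement

We measure conservatism by the extra noise that the exact model set must tolerate before some polytope can succeed.

Let $\Lambda_Q(n,\rho,\nu)$ be the infimum of the numbers $s\ge1$ with the following property. For every follower with $n$ states and every data set of length $\rho$ satisfying Assumption 1, if $\Sigma(s)$ is quadratically stabilizable, then some $\nu$-vertex representation is quadratically stabilizable.

Define $\Lambda_L(n,\rho,\nu)$ in the same way, but require only that the representation be LTI stabilizable. Then $1\le\Lambda_L\le\Lambda_Q$.

**Problem 1.** Determine the growth of $\Lambda_Q$ and $\Lambda_L$ in $n$, $\rho$ and $\nu$.

## III. Limits of Data-driven Polytopic Synchronization

We first show that a polytope with few vertices has large products of vertices. We then show that stabilizability forces those products to be small. Finally, we construct polytopes that match the resulting bound.

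We use the following standard facts; see, e.g., [23].

- **(F1)** $\mathbb E\max_{k\le\nu}\langle y_k,\xi\rangle\le\sqrt{2\ln\nu}\,\max_k\|y_k\|$. With absolute values on the left, replace $\nu$ by $2\nu$.
- **(F2)** If $L\succeq0$, then $\mathbb E\langle L\xi,\xi\rangle=\operatorname{tr}L$ and $\mathbb E\langle L\xi,\xi\rangle^2\le3(\operatorname{tr}L)^2$.
- **(F3)** The unit sphere of $\mathbb R^k$ has a $1/2$-net of at most $5^k$ points. The convex hull of such a net contains $\mathbb B/2$.
- **(F4)** For $n\ge3$, we have $\|\Xi\|\le7\sqrt n$ with probability at least $11/12$.

For (F4), note that $\mathbb E\exp(\|\Xi v\|^2/4)\le2^{n/2}$ for unit $v$. By (F3), the failure probability is at most $(5\sqrt2e^{-49/16})^n<1/12$.

### A. Products of the Vertices

Let
$$\operatorname{Sym}(V_1,\dots,V_m)=\frac1{m!}\sum_{\tau}V_{\tau(1)}\cdots V_{\tau(m)},$$
where $\tau$ ranges over all permutations. The next proof uses the optimal design of Kiefer and Wolfowitz [18]. Its third step is an elementary instance of the Kempf–Ness principle [19] that a balanced tensor has minimal norm under volume-preserving changes of basis.

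**Lemma 1 (Large products).** Let $n\ge3$, and let $V_1,\dots,V_\nu$ span $\mathbb R^{n\times n}$. Suppose that $\sigma>0$ and $\sigma\Xi\in\operatorname{aconv}\{V_k\}$ with probability at least $11/12$. Put
$$\omega=\frac{\sigma n^{3/2}}{4\sqrt{\ln2\nu}}.$$
Then
$$\max_{k_1,\dots,k_m}\|V^\circ_{k_1}\cdots V^\circ_{k_m}\|_F\ge\sqrt n\,\omega^m\qquad(m\ge1),\tag{2}$$
$$\max_{k_1,\dots,k_m}\|\operatorname{Sym}(V^\circ_{k_1},\dots,V^\circ_{k_m})\|_F\ge\sqrt n\Big(\frac{\omega}{\sqrt m}\Big)^m\qquad(1\le m<n).\tag{3}$$

*Proof. Step 1: a width inequality.* Let $L$ be a positive semidefinite operator on $\mathbb R^{n\times n}$, and let $\Omega$ be the event $\sigma\Xi\in\operatorname{aconv}\{V_k\}$. By (F2) and Cauchy–Schwarz,
$$\mathbb E[\langle L\Xi,\Xi\rangle\mathbf 1_{\Omega^c}]\le\tfrac12\operatorname{tr}L.$$
On $\Omega$, we have $\sigma\langle L\Xi,\Xi\rangle\le\max_k|\langle LV_k,\Xi\rangle|$. Taking expectations and using (F1) gives
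$$\sigma\operatorname{tr}L\le\sqrt{8\ln2\nu}\,\max_k\|LV_k\|_F.\tag{4}$$

*Step 2: a distribution on the vertices.* The matrices $V_k^\circ$ span the space of traceless matrices, whose dimension is $d=n^2-1$. On this space, choose a probability vector $\pi$ maximizing the determinant of the operator
$$\mathcal C=\sum_k\pi_k\langle V_k^\circ,\cdot\rangle V_k^\circ .$$
Then $\mathcal C\succ0$. Differentiating $\ln\det\mathcal C$ toward the $k$th vertex of the probability simplex gives $\langle V_k^\circ,\mathcal C^{-1}V_k^\circ\rangle\le d$.

Let $F_1,\dots,F_d$ be an orthonormal eigenbasis of $\mathcal C$, with eigenvalues $\lambda_1,\dots,\lambda_d$ and geometric mean $g=(\prod_a\lambda_a)^{1/d}$. Apply (4) to $LV=\mathcal C^{-1/2}V^\circ$. Since $\operatorname{tr}L\ge dg^{-1/2}$ and $\|LV_k\|_F\le\sqrt d$, we obtain
$$g\ge\frac{\sigma^2d}{8\ln2\nu}\ge\frac{\omega^2}{n-1}.\tag{5}$$
The last step uses $(n-1)(n^2-1)\ge n^3/2$.

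*Step 3: balancing.* Let $\Theta$ be either the ordinary product or the symmetrized product of $m$ matrices. For $\mathbf a=(a_1,\dots,a_m)$, put
$$t_{\mathbf a}=\|\Theta(F_{a_1},\dots,F_{a_m})\|_F^2,\qquad |\Theta|^2=\sum_{\mathbf a}t_{\mathbf a}.$$
The number $|\Theta|$ does not depend on the orthonormal basis, and Step 4 shows it is positive. We claim that each coordinate $a_j$ is uniformly distributed under the weights $t_{\mathbf a}/|\Theta|^2$.

For a complex traceless matrix $V$, let $q_j(V)$ be the sum of $\|\Theta(\cdots)\|_F^2$ with $V$ in position $j$ and all basis elements in the other positions. This Hermitian form is unchanged if the other positions use any complex orthonormal basis. For unitary $U$,
$$\Theta(UV_1U^*,\dots,UV_mU^*)=U\Theta(V_1,\dots,V_m)U^*.$$
Hence $q_j(UVU^*)=q_j(V)$. Unitary conjugation acts irreducibly on complex traceless matrices. By Schur's lemma, $q_j$ is a multiple of $\|\cdot\|_F^2$, which proves the claim.

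Now draw $k_1,\dots,k_m$ independently from $\pi$. Since $\mathbb E[\langle V_k^\circ,F_a\rangle\langle V_k^\circ,F_b\rangle]=\lambda_a\delta_{ab}$, we have
$$\mathbb E\|\Theta(V^\circ_{k_1},\dots,V^\circ_{k_m})\|_F^2=\sum_{\mathbf a}t_{\mathbf a}\lambda_{a_1}\cdots\lambda_{a_m}\ge|\Theta|^2g^m.\tag{6}$$
The inequality is the weighted arithmetic–geometric mean inequality, combined with the uniform marginals.

*Step 4: counting paths.* Compute $|\Theta|$ in a basis containing the matrices $e_ie_j^\top$, $i\ne j$. View these matrices as directed arcs.

For the ordinary product, every walk of $m$ arcs contributes one. Thus $|\Theta|^2\ge n(n-1)^m$.

For the symmetrized product, take a directed path through $m+1$ distinct indices. Each of the $m!$ orderings of its arcs contributes $1/(m!)^2$. Thus
$$|\Theta|^2\ge\frac{n(n-1)\cdots(n-m)}{m!}=n\binom{n-1}{m}\ge n\Big(\frac{n-1}{m}\Big)^m .$$
Substituting these bounds and (5) into (6) proves (2) and (3). ∎

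### B. Lower Bounds for All Representations

The next lemma will eliminate the controller's internal state. It is a matrix counterpart of classical gain-margin limits [20].

**Lemma 2 (Stable segments).** If $M,\Delta$ are real square matrices and $M+\theta\Delta$ is Schur stable for all $\theta\in[0,1]$, then $r(\Delta)\le4$.

*Proof.* Let $n'$ be the matrix size. The polynomial $\theta\mapsto\operatorname{tr}\big((M+\theta\Delta)^m\big)$ has degree at most $m$ and is bounded by $n'$ on $[0,1]$. Its coefficient of $\theta^m$ is $\operatorname{tr}(\Delta^m)$. Chebyshev's bound on leading coefficients gives $|\operatorname{tr}(\Delta^m)|\le2^{2m-1}n'$. Finally, $r(\Delta)=\limsup_m|\operatorname{tr}(\Delta^m)|^{1/m}$. ∎

**Lemma 3 (Bounded powers).** Let $\mathcal Q\subset\mathbb R^{n\times n}$ be convex and contain $\{V:\|V\|\le\beta\}$, where $\beta>0$. If $r\le4$ on $\mathcal Q$, then
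$$\|(V^\circ)^m\|\le1152^m/\beta\qquad(V\in\mathcal Q,\ m\ge1).$$

*Proof.* Fix real unit vectors $u,v$ and $\theta\in[0,1]$. We have $(V+\theta\beta uv^\top)/2\in\mathcal Q$ and $|\operatorname{tr}V/n|\le4$. Therefore $r(V^\circ+\theta\beta uv^\top)\le12$.

For complex $|\zeta|<1/12$, define $\varphi(\zeta)=\beta\zeta v^\top(I-\zeta V^\circ)^{-1}u$. Then
$$0\ne\det\big(I-\zeta(V^\circ+\theta\beta uv^\top)\big)=\det(I-\zeta V^\circ)\,(1-\theta\varphi(\zeta)).$$
Hence $\varphi$ omits $[1,\infty)$. The principal square root $f=\sqrt{1-\varphi}$ has positive real part, and $f(0)=1$.

Carathéodory's coefficient inequality bounds the $j$th Taylor coefficient of $f$ by $2\cdot12^j$ for $j\ge1$. Comparing coefficients of $\zeta^{m+1}$ in $f^2=1-\varphi$ gives
$$\beta|v^\top(V^\circ)^mu|\le4(m+1)12^{m+1}\le1152^m .\qquad∎$$

Call the data *$(\sigma,\beta)$-ambiguous*, for $\sigma,\beta>0$, if $\bar Z+[0\ \ V]\in\Sigma$ in both of the following cases:

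- for every $V$ with $\|V\|\le\beta$;
- for $V=\sigma\Xi$, with probability at least $11/12$.

**Lemma 4 (Ambiguity and vertex count).** Let $n\ge7$, let the data be $(\sigma,\beta)$-ambiguous, and let $\mathcal M$ be a $\nu$-vertex representation.

1. If, for some $K$, all finite products of matrices in $\{ZJ:Z\in\mathcal M\}$ are uniformly bounded, then $\sigma\le16n^{-3/2}\sqrt{\ln2\nu}$.
2. If $\mathcal M$ is LTI stabilizable and $n^{-2}\le\beta\le1$, then $\sigma\le c_1n^{-3/2}\sqrt{\ln(e/\beta)\ln2\nu}$.

*Proof.* Let $K$ be the static gain in case 1 and the gain in (1) in case 2. Put $V_k=(Z_k-\bar Z)J$ and $\mathcal Q=\operatorname{aconv}\{V_k\}$. Since $[0\ \ V]J=V$, the set $\mathcal Q$ contains the spectral-norm ball of radius $\beta$, and Lemma 1 applies.

*Case 1.* Define a norm of $x$ as the supremum of the Euclidean norms of its images under all closed-loop products, including the empty product. Every $ZJ$ with $Z\in\mathcal M$ has induced norm at most one. Thus $V_k$ has induced norm at most two, $|\operatorname{tr}V_k/n|\le2$, and $V_k^\circ$ has induced norm at most four.

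The left side of (2) is therefore $O(4^m)$ as $m\to\infty$. Hence $\omega\le4$, which is the assertion.

*Case 2.* Since $\bar Z\in\mathcal M$, each $V\in\mathcal Q$ can be written as $(Z'-Z'')J$ with $Z',Z''\in\mathcal M$. The segment from $\mathcal A(Z'')$ to $\mathcal A(Z')$ is Schur stable. The difference of its endpoints is block upper triangular, with diagonal blocks $V$ and $0$. Lemma 2 gives $r(V)\le4$, so Lemma 3 applies to $\mathcal Q$.

The polarization identity
$$m!\operatorname{Sym}(V^\circ_{k_1},\dots,V^\circ_{k_m})=\mathbb E\Big[\xi_1\cdots\xi_m\Big(\sum_j\xi_jV^\circ_{k_j}\Big)^m\Big]$$
holds because only words containing each position once survive the expectation. Moreover, $m^{-1}\sum_j\xi_jV_{k_j}\in\mathcal Q$. Consequently,
$$\|\operatorname{Sym}(V^\circ_{k_1},\dots,V^\circ_{k_m})\|_F\le\frac{\sqrt n\,m^m1152^m}{m!\,\beta}\le\frac{\sqrt n\,(1152e)^m}{\beta}.$$

Take $m=\lceil\ln(e/\beta)\rceil$. Then $m\le2+2\ln n<n$ and $\beta^{-1/m}\le e$. Comparison with (3) yields $\omega\le1152e^2\sqrt m$. Since $m\le2\ln(e/\beta)$, the claim follows. ∎

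**Theorem 1 (Noise-to-signal limit).** Consider any follower with $n\ge7$ states and any experiment. Suppose that, for some $\varepsilon,\chi>0$,
$$w(T)+\varepsilon\mathbb B\subseteq\mathcal P_w,\qquad\|x(T)\|\le\chi\qquad(0\le T<\rho).$$
Put $\beta=\min\{1,\varepsilon/\chi\}$, and let $\mathcal M$ be a $\nu$-vertex representation.

1. If $\mathcal M$ is quadratically stabilizable, or more generally has uniformly bounded closed-loop products for some $K$, then
$$\beta\le\frac{112\sqrt{\ln2\nu}}{n}.$$
2. If $\mathcal M$ is LTI stabilizable, then
$$\frac{\beta}{\sqrt{\ln(e/\beta)}}\le\frac{c_2\sqrt{\ln2\nu}}{n}.$$

*Proof.* If $\|V\|\le\beta$, the model $\bar Z+[0\ \ V]$ has residuals $w(T)-Vx(T)\in\mathcal P_w$. By (F4), the data are $(\beta/(7\sqrt n),\beta)$-ambiguous. Apply Lemma 4, with $c_2=\max\{1,7c_1\}$. In the remaining case $\beta<n^{-2}$, the second inequality is immediate. ∎

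Neither bound improves with the data length. The first also rules out an improvement from polyhedral or other common Lyapunov norms. In particular, it applies whenever the reachable-set recursion of [1, Lemma 5] is bounded for every initial state.

### C. A Matching Construction

We need two auxiliary results. The first describes perturbations of a contraction.

**Lemma 5 (Perturbed contractions).** Let $\|A_*\|<1$, and put
$$R_1=(I-A_*A_*^\top)^{1/2},\qquad R_2=(I-A_*^\top A_*)^{1/2}.$$

1. If $\|A_*\pm uv^\top\|\le1$ for both signs, then $\|R_1^{-1}u\|\,\|R_2^{-1}v\|\le1$.
2. If $\|E\|<1/2$, then $\|A_*+R_1ER_2\|<1$.

*Proof.* Set
$$M=\begin{bmatrix}I&A_*\\A_*^\top&I\end{bmatrix},\qquad O_1=M^{-1/2}\begin{bmatrix}R_1\\0\end{bmatrix},\qquad O_2=M^{-1/2}\begin{bmatrix}0\\R_2\end{bmatrix}.$$
The diagonal blocks of $M^{-1}$ are $R_1^{-2}$ and $R_2^{-2}$, so $O_1$ and $O_2$ are isometries. By a Schur complement and congruence, $\|A_*+R_1ER_2\|\le1$ is equivalent to
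$$I+O_1EO_2^\top+O_2E^\top O_1^\top\succeq0.$$
The strict inequalities are equivalent as well. This proves part 2.

For part 1, put $a=O_1R_1^{-1}u$ and $b=O_2R_2^{-1}v$. The hypothesis gives $\|ab^\top+ba^\top\|\le1$. This norm equals $|a^\top b|+\|a\|\|b\|$. ∎

The second result follows Naszódi's method [21] of constructing polytopes from the $\varepsilon$-net theorem. We use that theorem in the following form [22, Theorem 10.2.4]. For a probability measure on $\mathbb R^d$ and $\tau\ge2$, some $O(d\tau\ln\tau)$ points of its support meet every closed halfspace of measure at least $1/\tau$.

**Lemma 6 (Few bounded vertices).** For $h>0$, there are $O(n^2e^{2h})$ matrices of spectral norm at most $5$ whose convex hull contains
$$\mathcal K_h=\{E\in\mathbb R^{n\times n}:\ \|E\|\le1,\ \|E\|_F^2\le h/n\}.$$

*Proof.* Let $G$ have independent Gaussian entries of mean zero and variance $1/n$. Then $\mathbb E\|G\|\le2$ [23, Theorem 7.3.1], so $\mathbb P(\|G\|\le4)\ge1/2$.

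For $E\in\mathcal K_h$ and any $Y$, let
$$\mathcal O=\{V:\|V\|\le5,\ \langle V-E,Y\rangle\ge0\}.$$
Symmetry of $G$ gives $\mathbb P(G+E\in\mathcal O)\ge1/4$. The density of $G+E$ relative to the law of $G$ has second moment $\exp(n\|E\|_F^2)\le e^h$. By Cauchy–Schwarz,
$$\mathbb P(G\in\mathcal O)\ge e^{-h}/16.$$

Apply the $\varepsilon$-net theorem to the law of $G$ conditioned on $\|G\|\le5$, with $\tau=16e^h$. The resulting points meet every closed halfspace whose boundary meets $\mathcal K_h$. Hence no point of $\mathcal K_h$ can be strictly separated from their convex hull. ∎

From now on, put
$$\ell=\min\{n,\ln\rho\},\qquad\Psi=\max\Big\{1,\sqrt{n\ell/\ln\nu}\Big\}.$$

**Theorem 2 (Existence of a good representation).** Let $n\ge n_*$ and $\nu\ge n^3$, and let Assumption 1 hold. If $\Sigma(500\Psi)$ is quadratically stabilizable, then so is some $\nu$-vertex representation.

*Proof.* Put $s=500\Psi$. Change state coordinates so that the Lyapunov matrix is $I$. Thus $\|ZJ\|<1$ on $\Sigma(s)$. Define $R_1,R_2$ from $A_*=\bar ZJ$ as in Lemma 5, and let
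$$\mathcal E=\{\Delta:\Delta z(T)\in\mathcal P_w\text{ for all }T\}.$$
Symmetry and convexity of $\mathcal P_w$ imply
$$\Sigma\subseteq\bar Z+2\mathcal E,\qquad\bar Z+(s-1)\mathcal E\subseteq\Sigma(s).\tag{7}$$

*Step 1: normalized perturbations.* Let $\mathcal Z=\operatorname{aconv}\{z(T)\}$. Its polar $\mathcal Z^*=\{f:|f^\top z(T)|\le1\text{ for all }T\}$ is compact by the rank condition. Put
$$a=\max_{w\in\mathcal P_w}\|R_1^{-1}w\|,\qquad b=\max_{f\in\mathcal Z^*}\|R_2^{-1}J^\top f\|.$$
For $w\in\mathcal P_w$ and $f\in\mathcal Z^*$, we have $\pm wf^\top\in\mathcal E$. By (7) and Lemma 5,
$$ab\le\frac1{s-1}\le\frac1{499\Psi}.$$

Polarity gives $JR_2^{-1}\mathbb B\subseteq b\mathcal Z$. For $\Delta\in\mathcal E$, define $E=R_1^{-1}\Delta JR_2^{-1}$. Then $E\mathbb B$ lies in the absolute convex hull of the $\rho$ vectors $bR_1^{-1}\Delta z(T)$, each of norm at most $ab$. In particular, $\|E\|\le ab$, and (F1) gives
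$$\mathbb E\|E^\top\xi\|\le ab\sqrt{2\ln2\rho}.$$
Hölder's inequality and (F2) give $(\mathbb E\|E^\top\xi\|)^2\ge\|E\|_F^2/3$. Therefore
$$\|E\|_F^2\le(ab)^2\min\{n,6\ln2\rho\}\le12\ell(ab)^2.$$

Set $h=(\ln\nu)/8$. Since $44^2\cdot12/499^2<1/8$ and $\ell/\Psi^2\le(\ln\nu)/n$, these bounds show that $44E\in\mathcal K_h$.

*Step 2: the vertices.* Describe each model by the pair $(B,A+BK)$, which is an invertible linear change of variables. With $V_k$ from Lemma 6 and a large number $\mu$, take the points
$$\big(\bar B,\ A_*+\tfrac1{11}R_1V_kR_2\big),\qquad\big(\bar B\pm\mu e_ie_j^\top,\ A_*\big)\quad(i\le n,\ j\le p).$$
By Lemma 5, every point has closed-loop norm less than one. Their convex hull is therefore quadratically stabilizable.

By (7), each model in $\Sigma$ has the form $(B,A_*+2R_1ER_2)$, with $E$ as in Step 1. It is the midpoint of
$$(\bar B,\ A_*+4R_1ER_2)\quad\text{and}\quad(2B-\bar B,\ A_*).$$
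The first lies in the hull because $44E\in\mathcal K_h$. The second lies in the hull for large $\mu$, because $\Sigma$ is bounded.

The number of points is $O(n^2\nu^{1/4})+2np=O(\nu^{11/12})$. This is at most $\nu$ when $n_*$ is large enough. ∎

### D. The Trade-off Between Vertices and Noise

**Theorem 3 (Worst-case loss).** Let $n\ge n_*$, $\rho\ge n^2$ and $\nu\ge n^3$. Put $\kappa=\ln(e+n^2/\ln\nu)$. Then
$$c_3\Psi\le\Lambda_Q\le500\Psi,\qquad\frac{c_3\Psi}{\sqrt\kappa}\le\Lambda_L\le500\Psi.$$

*Proof.* The upper bounds follow from Theorem 2. For the lower bounds, we use the follower $\bar A=0$, $\bar B=I$.

*The experiment.* Let $k=\min\{n,\lfloor\log_5(\rho/(2n))\rfloor\}$. Since $\rho/(2n)\ge\sqrt\rho/2$, we have $k\ge\ell/4$ for large $n$. Partition the coordinates into $b=\lceil n/k\rceil\le8n/\ell$ blocks of size at most $k$.

Choose a $1/2$-net of the unit sphere in each block, and list all their points as $v_1,v_2,\dots$. There are at most $n5^k\le\rho/2$ points. The norms of the blocks of any vector $x$ sum to at most $\sqrt b\|x\|$. Hence (F3) gives
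$$\operatorname{conv}\{v_j\}\supseteq\frac{\mathbb B}{2\sqrt b}.\tag{8}$$

Start from $x(0)=0$ and apply the inputs $v_1,0,v_2,0,\dots$, followed by zeros. Let the realized noise be zero. The data contain both $(u,x)=(v_j,0)$ and $(u,x)=(0,v_j)$, so $\Phi$ has full row rank.

For $\varepsilon>0$, choose a symmetric polytope with $\varepsilon\mathbb B\subseteq\mathcal P_w\subseteq2\varepsilon\mathbb B$. By (F3), at most $2\cdot5^n$ vertices are needed. Assumption 1 holds, and Theorem 1 applies with $\chi=1$.

*The exact model set.* If $[B\ \ A]\in\Sigma(s)$, then $\|Av_j\|\le2\varepsilon s$ for every $j$. By (8),
$$\|A\|\le4\varepsilon s\sqrt b\le12\varepsilon s\sqrt{n/\ell}.$$
Thus $K=0$ and $P=I$ stabilize $\Sigma(s)$ whenever
$$s<s_\varepsilon:=\frac{\sqrt{\ell/n}}{12\varepsilon}.$$
If $\varepsilon\le1$ violates a bound in Theorem 1, the corresponding loss is at least $s_\varepsilon$. If $\varepsilon>1$, the same conclusion is trivial, since $s_\varepsilon<1$.

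*The choice of noise level.* Put $\delta=\sqrt{\ln2\nu}/n$. For $\Lambda_Q$, take $\varepsilon=113\delta$.

For $\Lambda_L$, take $\varepsilon=2c_2\delta\sqrt\kappa$. If $\varepsilon\le1$, then $\ln(e/\varepsilon)\le\ln(e/\delta)\le2\kappa$. Hence $\varepsilon/\sqrt{\ln(e/\varepsilon)}>c_2\delta$, as required.

Substitute these values into $s_\varepsilon$, and use $\ln2\nu\le2\ln\nu$ and $\Lambda_Q,\Lambda_L\ge1$. ∎

**Corollary 1.** In the range of Theorem 3, the following hold as $n\to\infty$.

1. If $\rho\le e^n$ and $\rho\le\nu\le\rho^a$ for a fixed $a$, then $\Lambda_Q=\Theta(\sqrt n)$ and $\Lambda_L=\Omega(\sqrt{n/\ln n})$.
2. If $\rho\ge e^n$, then each of $\Lambda_Q$ and $\Lambda_L$ is bounded if and only if $\ln\nu=\Omega(n^2)$.

*Proof.* In part 1, $\Psi=\Theta(\sqrt n)$ and $\kappa=O(\ln n)$. In part 2, put $y=n/\sqrt{\ln\nu}$. Both losses lie between $c_3y/\sqrt{\ln(e+y^2)}$ and $500\max\{1,y\}$. ∎

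**Remark 2 (Relevance to synchronization).** With $\bar C=[I\ \ 0]$ and at most $n$ outputs, the follower in Theorem 3 solves the regulator equations for every leader. One takes $\Pi=[H^\top\ \ 0]^\top$ and $\Gamma=\Pi S$. It is also stable and fully actuated. The obstruction therefore comes from the representation alone. Adding an LTI internal model, as in [4], cannot remove it.

**Remark 3 (Comparison).** Barvinok [17] approximates any symmetric convex body in $\mathbb R^d$ within $O(\sqrt{d/k})$ using $8\binom{d+k}{k}$ vertices, for fixed $k$ and large $d$. For matrices, this gives a factor of order $n$. Theorem 2 needs only $O(\sqrt n)$ when the data length is polynomial in $n$.

Step 1 of Lemma 1 is a width estimate in the spirit of [16]. The remaining steps and Lemmas 2–4 convert it into a statement about stability. They impose no norm bound on the vertices and no bound on the controller order.

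**Remark 4 (Scope).** Theorem 2 is an existence result, and its polytope depends on a stabilizing pair $(K,P)$. It shows that the lower bound is sharp, but it is not a design algorithm.

The lower bounds do not cover nonlinear or adaptive controllers. Nor do they obstruct tests that handle exponentially many vertices implicitly, such as the interval relaxations of [24]. The constants in Theorems 1–3 are large, so these results describe growth with dimension.

## IV. Examples

Two examples show a separation already with the shortest full-rank data. Take $\bar A=0$, $\bar B=I$, $x(0)=0$, zero realized noise, and the inputs
$$e_1,0,e_2,0,\dots,e_n,0.$$
Then $\rho=2n$ and $\Phi$ is a permutation matrix. The set $\Sigma$ consists of the models for which all columns of $B-I$ and $A$ lie in the symmetric polytope $\mathcal P_w$.

Put $\bar w=\max_{w\in\mathcal P_w}\|w\|$. The energy bound $WW^\top\preceq\rho\bar w^2I$ encloses $\Sigma$ in the ellipsoid $\|Z-\bar Z\|\le\sqrt{2n}\,\bar w$. The pair $K=0$, $P=I$ stabilizes this ellipsoid whenever
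$$\sqrt{2n}\,\bar w<1.\tag{9}$$
In that case, the single LMI of [6], [7] is feasible.

### 1) A noise polytope with few vertices

Let $\mathcal P_w=\varepsilon\operatorname{aconv}\{e_1,\dots,e_n\}$, so that $\gamma\rho=4n^2$. By (9), the ellipsoid tolerates every $\varepsilon<1/\sqrt{2n}$. We show that a quadratically stabilizable $\nu$-vertex representation requires
$$\varepsilon\le\frac{\sqrt{2\ln\nu}}{n}.\tag{10}$$

Let $R=P^{1/2}$, so that $\|RZ_kJR^{-1}\|<1$ for every vertex. Choose $j$ with $R_{jj}\ge\operatorname{tr}R/n$. The random model $Z=\bar Z+[0\ \ \varepsilon e_j\xi^\top]$ always belongs to $\Sigma$. Using $\operatorname{tr}R\operatorname{tr}R^{-1}\ge n^2$ and (F1), we obtain
$$\begin{aligned}
\varepsilon n\le\varepsilon R_{jj}\operatorname{tr}R^{-1}
&=\mathbb E\big[e_j^\top RZJR^{-1}\xi\big]\\
&\le\mathbb E\max_k e_j^\top RZ_kJR^{-1}\xi\le\sqrt{2\ln\nu}.
\end{aligned}$$
This proves (10). At $\varepsilon=1/(2\sqrt n)$, the ellipsoid succeeds, but every quadratically stabilizable representation needs $\nu\ge e^{n/8}$ vertices.

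The corrected polytope of Remark 1 has vertices $\bar Z\pm2n\varepsilon e_ie_j^\top$, with $i\le n$ and $j\le2n$. It is quadratically stabilizable for $\varepsilon<1/(2n)$. By (10), no $\nu$-vertex polytope improves this tolerance by more than $2\sqrt{2\ln\nu}$.

### 2) Entrywise bounded noise

Let $\mathcal P_w=[-\varepsilon,\varepsilon]^n$, the noise model used in the simulations of [1]. By (9), the ellipsoid tolerates every $\varepsilon<1/(\sqrt2n)$.

The data are $(\varepsilon,\varepsilon)$-ambiguous. At $\varepsilon=1/(2n)$, Lemma 4 shows that every LTI stabilizable representation needs
$$\nu\ge\exp\big(\Omega(n/\ln n)\big).$$
Thus no list of polynomially many vertices in $n$ matches the ellipsoid, whatever LTI protocol is used.

This example also shows why the correction in Remark 1 matters. For $1/n<\varepsilon<1/\sqrt n$, the pair $K=0$, $P=I$ passes the test at every vertex of the uncorrected polytope. Yet $\Sigma$ contains $A=\varepsilon\mathbf 1\mathbf 1^\top$, which has the unstable eigenvalue $n\varepsilon$.

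## V. Conclusions

Under Assumption 1, for large $n$, $\rho\ge n^2$ and $\nu\ge n^3$, the best $\nu$-vertex representation loses a worst-case factor of order $\Psi$ in noise tolerance for quadratic stabilization. Arbitrary LTI protocols recover at most a factor $O(\sqrt\kappa)$. Hence no choice of vertices makes the polytopic approach both compact and free of dimension-dependent conservatism on all data sets. It remains open whether the factor $\sqrt\kappa$ can be removed, and whether polytopes attaining Theorem 2 can be built without first finding a stabilizing controller.
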